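# Passive-Aggressive Learning and Control: A Short Proof and a Corrected Peak Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Matni and Doyle proposed a switching controller for a scalar linear system with bounded adversarial noise and with parameters in a known compact convex polytope of controllable plants. We give a short, self-contained analysis of this controller under their assumptions. Their learning theorem follows, with a better constant, from the intermediate value theorem and a choice of sign. Their convergence bounds follow from a one-step Lyapunov inequality. Their remaining claim, that a two-step transient bounds the peak of the state, is false as printed, and we give a noise-free counterexample. We prove the bound with three steps in place of two for excursions that start near the origin. The counterexample shows that the third step is needed.

## I. Introduction

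A controller for an unknown and possibly unstable plant has to learn from the same trajectory that it must keep bounded. A common plan is to identify the plant until the remaining uncertainty is small enough for robust control, and then to switch; see, for example, Cadic and Polderman [2]. Ho, Matni and Doyle [1] carry out this plan for scalar systems with bounded adversarial noise. Their *passive-aggressive* controller alternates the sign of its gain until a single gain contracts every plant consistent with the data.

Later work gives worst-case guarantees for other controllers. These include the consistent model chasing scheme of [3] and the midpoint rule of [4], which is minimax optimal when the input gain is known and the initial state is zero. For the passive-aggressive controller, the only analysis we know is the original one. It encloses the consistent plants in a parallelogram and the parallelogram in a box. It then finds the sides of the box by an area computation and uses the solution of a min-max problem over boxes.

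Our contribution is a proof that needs none of these steps. We center the closed-loop poles at zero and subtract the two extreme plants. Bounding the difference of two consistent models is standard in set-membership identification [5], and for known input gain our centering reduces to the midpoint rule of [4]. A pair of consistent plants also serves as the obstruction to a common gain in [6], under energy-bounded noise. The controllers and the division into two stages are those of [1].

We recover the learning theorem [1, Thm. V.3] and part (ii) of the main theorem [1, Thm. V.4] in full. **We do not prove part (i) as printed, because it is false.** We prove a corrected peak bound for the same controller under the same hypotheses.

Section II gives the setting. Section III treats the controllers used after the switch, and Section IV proves the two theorems. Section V contains the counterexample, and Section VI concludes. No result of [1] is used in the proofs.

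## II. System and Problem Definition

### A. System Dynamics

Consider

$$
x_{n+1}=ax_n+bu_n+w_n,\qquad |w_n|\le\eta,
$$

where $\eta>0$ is known. The constant plant $(a,b)$ lies in a known compact convex polytope $\mathcal P_0$ on which $b\neq0$. By convexity, $b$ has one sign on $\mathcal P_0$. We write $s\vee t=\max\{s,t\}$ and call $a+bk$ the *pole* of the plant under the gain $k$.

### B. Consistent Sets

The plants that explain a transition from $x$ to $y$ under the input $u$ form the set

$$
\mathcal S(x,u,y)=\{(a,b):|y-ax-bu|\le\eta\}.
$$

Put $\mathcal P_{n+1}=\mathcal P_n\cap\mathcal S(x_n,u_n,x_{n+1})$. These polytopes are nested and contain the true plant.

**Definition II.1.** For a nonempty polytope $\mathcal P\subseteq\mathcal P_0$, let

$$
\lambda(\mathcal P)=\min_k\max_{(a,b)\in\mathcal P}|a+bk|,
\qquad
k_{\max}(\mathcal P)=\max_{(a,b)\in\mathcal P}|a/b|,
$$

and let $K(\mathcal P)$ be a gain attaining the minimum. The set $\mathcal P$ is *strongly stabilizable* if $\lambda(\mathcal P)<1$.

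Neither $\lambda$ nor $k_{\max}$ increases when the set shrinks. We abbreviate $\lambda_n=\lambda(\mathcal P_n)$.

### C. Problem Statement

Fix $p,\lambda^*>0$ with $c:=\lambda^*p-1>0$. The *passive-aggressive learner* (PAL) is

$$
u_n=k_nx_n,\qquad k_n=(-1)^n\,k_{\max}(\mathcal P_n)/c .
$$

Suppose PAL is started at time $m$ from the state $v$ and the set $\mathcal P\subseteq\mathcal P_0$. Let $Q_m^{1:N}(v,\mathcal P)$ be the supremum of $|x_{m+1}|\vee\dots\vee|x_{m+N}|$ over all plants in $\mathcal P$ and all admissible disturbances. Every PAL step satisfies $|x_{n+1}|\le M|x_n|+\eta$, where

$$
M=1\vee\max_{(a,b)\in\mathcal P_0}\big(|a|+|b|\,k_{\max}(\mathcal P_0)/c\big).
$$

Hence

$$
Q_m^{1:N}(v,\mathcal P)\le M^N|v|+(1+M+\dots+M^{N-1})\eta. \tag{1}
$$

The task is to bound the state when PAL is used until $\lambda_n\le\lambda^*$ and a controller from Section III is used afterwards. In our notation, the peak bound printed in [1, Thm. V.4(i)] is

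$$
\|x\|_\infty\le\max_{v\in\{x_0,\,p\eta\}}\ |v|\vee Q_0^{1:2}(v,\mathcal P_0). \tag{2}
$$

## III. Adaptive State-Feedback for Strongly Stabilizable Sets

For $\lambda=\lambda(\mathcal P)<1$, define

$$
Z(x,\mathcal P)=|x|\vee\frac{\eta}{1-\lambda},
\qquad
V_{RSF}(x,\mathcal P)=(\lambda|x|+\eta)\vee\frac{\eta}{1-\lambda}.
$$

Note that $V_{RSF}=\lambda Z+\eta\le Z$. Also define

$$
J(x,\mathcal P,u)=\sup_y Z\big(y,\mathcal P\cap\mathcal S(x,u,y)\big),
$$

where $y$ runs over the successors $ax+bu+w$ with $(a,b)\in\mathcal P$ and $|w|\le\eta$. There are two adaptive robust state-feedback controllers in [1], each with a value function $V$:

- The *weakly adaptive* controller (WRSF) uses $u_n=K(\mathcal P_n)x_n$, and $V=V_{RSF}$.
- The *strongly adaptive* controller (SRSF) uses any minimizer $u_n$ of $J(x_n,\mathcal P_n,\cdot)$, and $V=V_{SRSF}:=\min_uJ$.

These are the explicit forms [1, (29)–(30)].¹

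**Lemma III.1.** *Suppose $\lambda_n<1$ and either controller is used at time $n$. With $z_n=Z(x_n,\mathcal P_n)$,*

$$
z_{n+1}\le V(x_n,\mathcal P_n)\le\lambda_nz_n+\eta\le z_n. \tag{3}
$$

*Proof.* Under $u=K(\mathcal P)x$, every successor has $|y|\le\lambda(\mathcal P)|x|+\eta$, and shrinking $\mathcal P$ cannot increase $\lambda$. Therefore

$$
V_{SRSF}(x,\mathcal P)\le J\big(x,\mathcal P,K(\mathcal P)x\big)\le V_{RSF}(x,\mathcal P). \tag{4}
$$

Since $z_{n+1}\le J(x_n,\mathcal P_n,u_n)$ by definition, (3) follows for both controllers. ∎

> ¹ In [1], $V_{RSF}$ is first introduced as the optimal worst-case value of $\sup_{n\ge1}|x_n|$ under a static gain, and $Z$ appears as $|x|\vee V_{RSF}$. The definitions agree. For a pole of modulus $r$, the worst case is $|x_{n+1}|=r|x_n|+\eta$. This sequence diverges if $r\ge1$ and otherwise tends monotonically to $\eta/(1-r)$. Its supremum increases with $r$, so the min-max is attained at $r=\lambda$.

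## IV. The Passive-Aggressive Controller

We first show that two large states suffice for learning. Taking $i=n-2$ and $j=n-1$ below gives [1, Thm. V.3], whose conclusion is $\lambda_n\le\lambda^*$.

**Theorem IV.1 (Learning).** *Let $p>0$ and $\lambda^*>1/p$. Suppose PAL is used at two times $i,j<n$ of opposite parity, and $|x_i|,|x_j|\ge p\eta$. Then*

$$
\lambda_n\le\frac1p\vee\Big(\lambda^*-\frac1p\Big)<\lambda^*.
$$

*Proof.* Let $\kappa=k_{\max}(\mathcal P_n)$. The poles $a+bk=b(k+a/b)$ of the plants in $\mathcal P_n$ are all nonnegative at one end of the interval $-\kappa\le k\le\kappa$, and all nonpositive at the other. The sum of the largest and smallest pole is continuous in $k$, so it vanishes at some $k$ with $|k|\le\kappa$. At this gain the extreme poles are $\rho$ and $-\rho$, with $\rho\ge\lambda_n$. Let $(\alpha,\beta)$ be half the difference of two plants attaining them, so that $\rho=\alpha+\beta k$.

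Both plants explain the transitions at times $t=i,j$. Subtracting their residuals gives $|\alpha+\beta k_t|\,|x_t|\le\eta$, and so $|\alpha+\beta k_t|\le1/p$. Because $k_ik_j\le0$, we can choose $t\in\{i,j\}$ with $\alpha\beta k_t\ge0$. For this $t$,

$$
|\alpha|+|\beta k_t|\le1/p .
$$

Finally, $|k|\le\kappa\le k_{\max}(\mathcal P_t)=c|k_t|$, so

$$
\lambda_n\le\alpha+\beta k\le|\alpha|+c\,|\beta k_t|\le\frac{1\vee c}{p}<\frac{1+c}{p}=\lambda^*.\qquad∎
$$

We now combine the two stages.

**Theorem IV.2 (Learning and Control).** *Let $p>0$ and $1/p<\lambda^*<1-1/p$. Use PAL when $\lambda_n>\lambda^*$, and a fixed one of WRSF and SRSF when $\lambda_n\le\lambda^*$. The following hold for every initial state, every plant in $\mathcal P_0$ and every admissible disturbance.*

*(i) Let $Q^*$ be the supremum of $Q_m^{1:3}(v,\mathcal P)$ over $|v|\le p\eta$, $m\in\{0,1\}$ and nonempty polytopes $\mathcal P\subseteq\mathcal P_0$. Then*

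$$
\begin{aligned}
\|x\|_\infty&\le|x_0|\vee p\eta\vee Q_0^{1:2}(x_0,\mathcal P_0)\vee Q^*\\
&\le\big(M^2|x_0|+(M+1)\eta\big)\vee\big(pM^3+M^2+M+1\big)\eta .
\end{aligned}\tag{5}
$$

*If $\lambda_2\le\lambda^*$, the term $Q^*$ can be omitted, and so (2) holds.*

*(ii) If $\lambda_{n'}\le\lambda^*$, then for all $n\ge n'$,*

$$
|x_n|\le(\lambda^*)^{n-n'}|x_{n'}|+\frac{\eta}{1-\lambda^*}. \tag{6}
$$

*Moreover $|x_n|\le\gamma_n$, where $\gamma_{n'}=|x_{n'}|$, $\gamma_{n+1}=V(\gamma_n,\mathcal P_n)$, and $V$ is the value function of the chosen controller.*

*Proof.* Put $R=\eta/(1-\lambda^*)$, so that $R<p\eta$. Let $\tau\le\infty$ be the first time with $\lambda_\tau\le\lambda^*$. Since $\lambda_n$ is nonincreasing, PAL is used exactly at the times before $\tau$, and (3) holds for all $n\ge\tau$.

(i) For $n\ge\tau$, (3) gives $|x_n|\le z_n\le z_\tau\le|x_\tau|\vee p\eta$. It therefore suffices to bound $|x_n|$ for $n\le\tau$. If also $n\le2$, then $|x_n|\le|x_0|\vee Q_0^{1:2}(x_0,\mathcal P_0)$.

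If $3\le n\le\tau$, then $\lambda_{n-1}>\lambda^*$, so Theorem IV.1 forces $|x_m|<p\eta$ for $m=n-3$ or $m=n-2$. Thus $x_n$ is reached from such a state in at most three PAL steps, and

$$
|x_n|\le Q_m^{1:3}(x_m,\mathcal P_m)\le Q^*,
$$

because PAL depends on the starting time only through its parity. This case does not arise when $\tau\le2$. The second line of (5) follows from (1).

(ii) By (3), $z_{n+1}-R\le\lambda^*(z_n-R)$. Since $z_{n'}-R\le|x_{n'}|$, iteration gives (6).

For the last assertion, note that both value functions are even in $x$, because negating $(x,u,y)$ leaves $\mathcal S$ unchanged. Both also satisfy $V(x,\mathcal P)\ge\lambda(\mathcal P)|x|+\eta$. For SRSF this holds because every input has a successor at least that large: take $k=u/x$ in the definition of $\lambda$, the case $x=0$ being immediate.

Now (3) gives $z_{n'+1}\le\gamma_{n'+1}$, and $z_n\le\gamma_n$ implies

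$$
z_{n+1}\le\lambda_n\gamma_n+\eta\le\gamma_{n+1}.
$$

Hence $|x_n|\le z_n\le\gamma_n$ for all $n>n'$. ∎

The sequences $\gamma_n$ are the convergence bounds to which [1, Thm. V.4(ii)] refers. Their ordering is also immediate. Along the same sets $\mathcal P_n$, the SRSF bound is at most the WRSF bound, which is at most the bound obtained by freezing the set at $\mathcal P_{n'}$. This follows by induction from (4), since $V_{RSF}$ is nondecreasing in $|x|$ and in $\lambda$.

## V. A Counterexample to the Two-Step Bound

Take $p=10$, $\lambda^*=1/2$ and $\eta=1$, as in the simulations of [1], so that $c=4$. For $g\ge1$, let $\mathcal P_0$ be the triangle with vertices

$$
(0,1),\qquad\theta=(4g,\,1),\qquad\theta'=(4g+1,\ 1+1/g).
$$

Checking the vertices gives $k_{\max}(\mathcal P_0)=4g$, attained at $\theta$, and $M=5g+2$.

Under any gain, the poles $q,q'$ of $\theta,\theta'$ satisfy $(1+1/g)q-q'=3$, so $|q|\vee|q'|\ge1$. Therefore, as long as both plants remain in $\mathcal P_n$, we have $\lambda_n\ge1$ and the controller is PAL with $k_n=(-1)^ng$.

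Let the true plant be the midpoint of $\theta$ and $\theta'$, with $x_0=1$ and $w\equiv0$.

1. At time $0$, the poles of $\theta$ and $\theta'$ are $5g$ and $5g+2$. Thus $x_1=5g+1$. Both residuals have modulus $1$, so both plants remain consistent.
2. At time $1$, both poles equal $3g$. Thus $x_2=3g(5g+1)$, and both residuals are zero.
3. At time $2$, the gain is therefore $g$ again, and $x_3=3g(5g+1)^2$.

By (1), the right side of (2) is at most $10M^2+M+1$. For $g=10$ this is $27\,093$, whereas the trajectory begins

$$
1,\quad51,\quad1530,\quad78\,030 .
$$

So (2) is false. The violation occurs before either second-stage controller acts. The argument in [1] treats the first state outside $[-p\eta,p\eta]$ as having size at most $|x_0|\vee p\eta$, and so misses the step that leaves the interval. Here that step goes from $1$ to $51$.

As $g\to\infty$ with $p,\lambda^*,\eta$ and $x_0$ fixed, $x_3/M^3\to3/5$. The cubic order in (5) therefore cannot be lowered in general, and no constant factor repairs (2).

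## VI. Conclusions and Future Work

For scalar plants, the guarantees of passive-aggressive control rest on two facts. Gains of opposite sign, applied at large states, bound the difference of any two consistent plants. After the switch, the quantity $|x_n|\vee\eta/(1-\lambda_n)$ never increases. These facts give the learning and convergence claims of [1] in full, together with a corrected peak bound of sharp order in $M$. We have not determined the best constant in that bound. The centering step uses the order of the real line, so vector systems would need a different argument.
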